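# Cyclic iteration of an infinite family of projections in Hilbert spaces: thresholds for strong and weak convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given infinitely many projections on an infinite-dimensional Hilbert space, apply the first $m$ of them cyclically $r_m\ge1$ times, for $m=1,2,\dots$. Assume that $r_{m+1}/r_m$ is bounded. We prove that the sequence of all iterates converges strongly, for every family of closed subspaces and every starting point, if and only if $\sum m^{-2}\log(r_1+\dots+r_m)=\infty$. It always converges weakly if and only if this series diverges or $\inf r_m/m^2>0$. In particular, products of orthogonal projections in the order $1;\,1,2;\,1,2,3;\dots$ need not converge even weakly. For closed convex cones, no choice of $\{r_m\}$ guarantees weak convergence. With a Dykstra-type correction, divergence of the series gives strong convergence for every sequence of nonexpansive operators with a common fixed point. We apply this to the split common fixed point problem.

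**Keywords:** infinite family of nonexpansive operators; cyclic projections; strong convergence; weak convergence; split common fixed point problem

## 1 Introduction

Let $X_1,X_2,\dots$ be closed convex subsets of a real Hilbert space $H$ with nonempty intersection $\Omega$, and let $P_i$ be the metric projection onto $X_i$. For finitely many subspaces $X_1,\dots,X_m$, von Neumann [1] and Halperin [2] proved that

$$x_{n+1}=P_m\cdots P_1x_n \tag{1.1}$$

converges strongly to $P_\Omega x_0$. In 1965, Amemiya and Ando [3] showed that products of finitely many orthogonal projections converge weakly in every order. In the same year, Bregman [4] obtained weak convergence of (1.1) for convex sets. Strong convergence can fail in both settings, as shown by Paszkiewicz [5], Kopecká and Müller [6] and Hundal [7].

Much less is known for infinite families. Sakai [8] extended Halperin's theorem to quasi-periodic orders and asked about countably many projections. Eskandari and Moslehian [9] gave positive results when all but finitely many of the projections form a decreasing sequence; see also [10]. Hundal and Deutsch [11] extended Dykstra's algorithm [12], which for subspaces is the method of successive projections, to infinitely many sets and to non-cyclic orders.

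For an infinite family $\{T_i\}$ of nonexpansive operators, Zhang and He [13] used only the first $n$ operators at step $n$:

$$x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)S_nx_n,\qquad S_n=\beta_nI+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_i. \tag{1.2}$$

Under conditions on the parameters, they proved strong convergence to the common fixed point that solves the variational inequality for $\mu F-\gamma V$. If the $T_i$ are orthogonal projections, the $S_n$ are decreasing positive contractions. A theorem of Ando, Miyamoto and Ozawa [14] then gives strong convergence even with $\alpha_n=0$. So an *average* of orthogonal projections can take in one new operator at every step without regularization.

We ask how quickly a *product* can take in new operators. A *schedule* is a sequence of integers $r_m\ge1$. Round $m$ consists of $r_m$ *sweeps* through the indices $1,\dots,m$, and the rounds are performed in order. Put $R_m=r_1+\dots+r_m$, and let $m(n)$ be the length of the $n$th sweep, so that $m(n)=m$ for $R_{m-1}<n\le R_m$. Starting from $x_0=u$, we consider

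$$x_{n,0}=x_{n-1},\qquad x_{n,i}=P_ix_{n,i-1}\quad(1\le i\le m(n)),\qquad x_n=x_{n,m(n)}. \tag{1.3}$$

The *orbit* is the sequence of all points $x_{n,i}$ in the order in which they are computed. We use three conditions:

$$\text{(S)}\ \ \sum_{m=1}^\infty\frac{\log R_m}{m^2}=\infty,\qquad \text{(W)}\ \ \inf_m\frac{r_m}{m^2}>0,\qquad \text{(R)}\ \ L:=\sup_m\frac{r_{m+1}}{r_m}<\infty .$$

For infinite-dimensional $H$, we prove the following.

1. Under (R), the orbit converges strongly for all closed subspaces and all $u$ if and only if (S) holds.
2. Under (R), the orbit converges weakly for all closed subspaces and all $u$ if and only if (S) or (W) holds.
3. For every schedule there are closed convex cones with an orbit that does not converge weakly.
4. Under (S), a corrected form of (1.3) converges strongly for every sequence of nonexpansive operators with a common fixed point. The limit is the common fixed point nearest to $u$.

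The sufficiency statements do not need (R), but (R) cannot be omitted from the necessity statements (Remark 3.8). For subspaces the ends of the sweeps always converge weakly, so statement 2 concerns the whole orbit, as in [3]. Statement 4 solves the variational inequality of [13] in the case $\mu F-\gamma V=I-u$, without step-size parameters.

The main work is the counterexample behind statements 1 and 2. The order is prescribed, and a projection, once admitted, acts in every later sweep. We make long runs of projections produce small rotations, and use single new projections to pass the iterate from one rotation to the next.

Several ingredients come from earlier work. The correction is the half-space form of Dykstra's algorithm [15]. Its analysis follows Boyle and Dykstra [12], combined with a series argument of the kind used for weak greedy algorithms [16]. Lemma 3.2 is an explicit form of the Ritt estimate for products of projections; see [17, 18]. Lemma 3.4 uses Pancharatnam's phase [19]; see also [20] on factoring operators into projections. The three-dimensional transfer in Theorem 3.6 is familiar from spin chains [21]. Successive quarter turns, as in Theorem 3.9, appear in [7, 22].

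## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$. An operator $T:H\to H$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ is its fixed point set. A linear operator $K$ is skew if $K^*=-K$. For a closed convex set $C$ and $y\in C$, we have $y=P_Cx$ exactly when $\langle x-y,z-y\rangle\le0$ for all $z\in C$. We write $Q_m=P_m\cdots P_1$ and $Q_0=I$. The spaces $\mathbb C^d$ are regarded as real Hilbert spaces.

**Lemma 2.1** (Demiclosedness principle [23]) *If $T$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

**Lemma 2.2** (Hardy's inequality [24]) *If $c_n\ge0$, then $\sum_n\big(\frac1n\sum_{k\le n}c_k\big)^2\le4\sum_nc_n^2$.*

**Lemma 2.3** *The following series converge or diverge together:*

$$\sum_m\frac{\log R_m}{m^2},\qquad\sum_n\frac1{n\,m(n)},\qquad\sum_j\frac1{m(2^j)}.$$

*Proof* Since $1/m(n)=\sum_{m\ge m(n)}1/(m(m+1))$, the second series equals $\sum_m\frac1{m(m+1)}\sum_{n\le R_m}\frac1n$. This compares it with the first. Cauchy condensation compares it with the third. □

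**Lemma 2.4** *Let $f,\mathbf e$ be orthonormal and let $M\ge8$ be a multiple of $4$. Project $f$ successively onto the lines*

$$\mathcal L_j(f,M)=\mathbb R\big(\cos(2\pi j/M)f+\sin(2\pi j/M)\mathbf e\big),\qquad j=1,\dots,M.$$

*The final point is $(1-\gamma)f$ with $0\le\gamma\le20/M$. After $M/4$ steps the point is $\kappa\mathbf e$ with $1-\gamma\le\kappa\le1$.*

*Proof* Each step multiplies the norm by $\cos(2\pi/M)$, and $1-\cos^M(2\pi/M)\le2\pi^2/M$. □

## 3 Main results

Let $\{T_i\}$ be nonexpansive operators on $H$. For each $i$ we store vectors $z_i,w_i$, both initially $0$. When the index $i$ is used at the current point $x$, set

$$\begin{cases}
C=\{y:\ \|y-T_ix\|\le\|y-x\|,\ \ \langle z_i,y-w_i\rangle\le0\},\\
x^+=P_C(x+z_i),\qquad z_i^+=x+z_i-x^+,\qquad w_i^+=x^+.
\end{cases}\tag{3.1}$$

The set $C$ is an intersection of at most two half-spaces. We start from $u$, use the indices in the order of (1.3), and keep the notation $x_{n,i}$, $x_n$.

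If $X_i$ is a subspace and $T_i=2P_i-I$, then (3.1) reduces to $x^+=P_ix$. Indeed, inductively $z_i\in X_i^\perp$ and $w_i\in X_i$. Hence $C=\{y:\langle x-P_ix,y\rangle\le0,\ \langle z_i,y\rangle\le0\}$, and $P_ix$ satisfies the inequality characterizing $P_C(x+z_i)$.

**Theorem 3.1** *Let $\{T_i\}$ be nonexpansive with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. If (S) holds, then the orbit generated by (3.1) converges strongly to $P_\Omega u$.*

*Proof* After a translation we may assume $P_\Omega u=0$; the value of $w_i$ is irrelevant while $z_i=0$.

Step 1: A decreasing energy.

By induction, $\langle z_i,p-w_i\rangle\le0$ for all $p\in\operatorname{Fix}(T_i)$. Indeed, this inequality gives $\operatorname{Fix}(T_i)\subset C$, so the step is well defined, and the projection inequality renews it. Also $x+\sum_iz_i=u$ at all times. Put

$$\mathcal E=\tfrac12\|x\|^2+\sum_i\langle z_i,w_i\rangle\ \ge\ \tfrac12\|x\|^2 .$$

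Since $x^+\in C$, one step gives

$$\mathcal E-\mathcal E^+=\tfrac12\|x-x^+\|^2+\langle z_i,w_i-x^+\rangle\ge\tfrac12\|x-x^+\|^2 .$$

Hence $\ell_n=\sum_i\|x_{n,i}-x_{n,i-1}\|^2$ is summable. Let $\mathcal E_n$ be the energy after sweep $n$. It suffices to prove $\liminf\mathcal E_n\le0$.

Step 2: All weak cluster points of $\{x_n\}$ lie in $\Omega$.

The definition of $C$ gives $\|x-T_ix\|\le2\|x-x^+\|$. Thus, for fixed $i$ and large $n$,

$$\|x_{n,i-1}-x_{n-1}\|\le\sqrt{i\ell_n}\to0,\qquad\|x_{n,i-1}-T_ix_{n,i-1}\|\le2\sqrt{\ell_n}\to0 .$$

Lemma 2.1 proves the claim. As $\{x_n\}$ is bounded and $P_\Omega u=0$, we obtain $\limsup\langle u,x_n\rangle\le0$.

Step 3: The energy tends to zero.

Let $a_n=\sum_i\|x_{n,i}-x_{n,i-1}\|$ and $A_n=a_1+\dots+a_n$. After sweep $n$ we have $\sum_i\|z_i\|\le A_n$ and $\|w_i-x_n\|\le a_n$ for $i\le m(n)$. Therefore

$$\mathcal E_n\le\tfrac12\|x_n\|^2+\langle u-x_n,x_n\rangle+a_nA_n\le\langle u,x_n\rangle+a_nA_n .$$

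Suppose that $a_nA_n\ge c>0$ for all large $n$. Then $A_n^2-A_{n-1}^2\ge c$, so eventually $A_n^2\ge cn/2$. On the other hand, $a_k\le\sqrt{m(n)\ell_k}$ for $k\le n$, and Lemma 2.2 gives

$$\sum_n\frac{A_n^2}{n^2m(n)}\le4\sum_n\ell_n<\infty .$$

By Lemma 2.3 this contradicts (S). Hence $\liminf a_nA_n=0$, and the theorem follows. □

The next lemma shows that, in a long round with little loss of norm, no sweep moves far from its starting point.

**Lemma 3.2** *Let $X_1,\dots,X_m$ be closed subspaces, $Q=Q_m$, $\|y\|\le1$, $r\ge1$ and $\delta=\|y\|^2-\|Q^ry\|^2$. Then*

$$\|(I-Q)Q^ry\|\le\frac mr\sqrt\delta. \tag{3.2}$$

*Moreover, for $x=Q^jy$ with $0\le j\le r$ and for every $i\le m$,*

$$\|Q_ix-x\|\le2\delta^{1/2}+\frac{2m}{\sqrt r}\,\delta^{1/4}. \tag{3.3}$$

*Proof* Put $\ell(a)=\|a\|^2-\|Qa\|^2$ and $\ell^*(a)=\|a\|^2-\|Q^*a\|^2$. The vectors $d_i=Q_{i-1}a-Q_ia$ satisfy $d_i\perp X_i$ and $\sum\|d_i\|^2=\ell(a)$. Hence

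$$\operatorname{dist}(a,X_i)^2\le\|Q_ia-a\|^2\le m\,\ell(a)\le2m\langle(I-Q)a,a\rangle. \tag{3.4}$$

Since $Q^*$ is the product in reverse order, also $\operatorname{dist}(b,X_i)^2\le m\,\ell^*(b)$. Consequently

$$|\langle(I-Q)a,b\rangle|\le\sum_i\|d_i\|\operatorname{dist}(b,X_i)\le m\sqrt{\ell(a)\,\ell^*(b)} .$$

Take $a=Q^ky$ and $b=(Q^*)^{r-k}v$ with $\|v\|=1$. The left side is $|\langle(I-Q)Q^ry,v\rangle|$ for every $k$. Sum over $0\le k<r$ and use the Cauchy–Schwarz inequality. The sums of $\ell$ and $\ell^*$ telescope to $\delta$ and to at most $1$, respectively. This proves (3.2).

If $j\ge r/2$, then (3.2) with $j$ in place of $r$ gives $\|(I-Q)x\|\le2m\sqrt\delta/r$, and (3.3) follows from (3.4).

If $j<r/2$, put $h=r-j$, $w=Q^hx$ and $x'=(Q^*)^hw$. Since $\langle x,x'\rangle=\|w\|^2$,

$$\|x-x'\|^2+\big(\|w\|^2-\|x'\|^2\big)=\|x\|^2-\|w\|^2\le\delta .$$

Both terms on the left are nonnegative. Applying (3.2) to $Q^*$ and $w$ gives $\|(I-Q^*)x'\|\le2m\sqrt\delta/r$. By (3.4), $\|Q_ix'-x'\|^2\le4m^2\sqrt\delta/r$. Together with $\|x-x'\|\le\sqrt\delta$, this proves (3.3). □

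**Theorem 3.3** *Let the $X_i$ be closed subspaces. For every schedule, (1.3) satisfies $x_n\rightharpoonup P_\Omega u$. Under (S) the whole orbit converges strongly to $P_\Omega u$, and under (W) it converges weakly to $P_\Omega u$.*

*Proof* Step 2 of Theorem 3.1 does not use (S), and $P_\Omega x_n=P_\Omega u$ for all $n$. This gives the first assertion. The second is Theorem 3.1 with $T_i=2P_i-I$.

For the third, let $\|u\|\le1$. The decrease of the squared norm during round $m$ tends to $0$. By (3.3) and (W), $\max_i\|x_{n,i}-x_{n-1}\|\to0$. □

We turn to necessity. First we produce a small rotation with a much smaller loss of norm.

**Lemma 3.4** *Let $K$ be a skew operator on a finite-dimensional Hilbert space $E$, with $\|K\|\le1/8$, and let $M\ge4$. There are a finite-dimensional Hilbert space $\hat E\supset E$ and subspaces $Y_1,\dots,Y_M$ of $\hat E$, with $Y_M=E$, such that $\Gamma=P_{Y_M}\cdots P_{Y_1}|_E$ satisfies*

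$$\|\Gamma-I-K\|\le\frac{8\|K\|}M+2\|K\|^2 .$$

*Proof* The space $E$ is the orthogonal sum of $\ker K$ and invariant planes. We include $\ker K$ in every $Y_j$ and treat the planes separately. So let $E$ be a complex line on which $K$ is multiplication by $\mathrm i\theta$, where $0<\theta\le1/8$.

Put $\psi=2\pi/M$. For $t\in[0,1]$, define

$$v_j=\big(\sqrt{1-t},\ \sqrt t\exp(-\mathrm ij\psi)\big)\in\mathbb C^2,\qquad Y_j=\mathbb Cv_j,$$

and identify $E$ with $Y_0=Y_M$. Then $\Gamma$ is multiplication by $\zeta=\xi^M$, where $\xi=1-t+t\exp(\mathrm i\psi)$.

The angle $\chi=M\arg\xi$ increases continuously from $0$ to $2\pi$ with $t$. Since $|\xi|\le1$, we have $t\sin\psi\le\arg\xi$. Hence

$$1-|\zeta|\le Mt(1-\cos\psi)\le\chi\tan(\pi/M)\le4\chi/M .$$

When $\chi=2\theta$, this gives $\operatorname{Im}\zeta\ge\frac34\sin2\theta>\theta$. So we can choose $t$ with $\operatorname{Im}\zeta=\theta$ and $\chi\le2\theta$. For this $t$,

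$$0\le1-\operatorname{Re}\zeta\le(1-|\zeta|)+(1-\cos\chi)\le8\theta/M+2\theta^2 .\qquad\square$$

The next lemma builds infinitely many such rotations, and a sequence of constraints $V_l$, into a single family of subspaces.

**Lemma 3.5** *Suppose that we are given:*

- *integers $24\le s_1<s_2<\cdots$;*
- *mutually orthogonal finite-dimensional spaces $E_l$ $(l\ge0)$ with skew operators $K_l$, where $K_0=0$ and $\|K_l\|\le1/8$;*
- *subspaces $V_0=E_0$ and $V_l\subset V_{l-1}\oplus E_l$;*
- *a set of marked indices $l\ge1$, each with a unit vector $f_l\in E_l$, such that $s_{l'}\ge3s_l$ whenever $l<l'$ are marked.*

*Put $\delta_0=0$ and $\delta_l=300\|K_l\|/s_l+2\|K_l\|^2$. Then there are a separable Hilbert space containing the $E_l$, a unit vector $\mathbf e$ orthogonal to them, and closed subspaces $X_j$ with the following properties.*

(a) *$E_0\subset X_j$ for $j<s_1$.*

(b) *If $l\ge1$, $s_l\le m<s_{l+1}$ and $x\in V_l$, then $Q_mx=P_{V_l}(I+K-D)x$. Here*

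$$K=\bigoplus_kK_k,\qquad D=\bigoplus_k\big(D_k+\gamma_k\langle\cdot,f_k\rangle f_k\big),$$

*where $D_k$ acts on $E_k$ and $\|D_k\|\le\delta_k$. For marked $k$ we have $0\le\gamma_k\le60/s_k$; otherwise $\gamma_k=0$ and the last term is absent.*

(c) *For each marked $l$ there is $j<s_l$ with $\langle Q_jf_l,\mathbf e\rangle\ge1-\gamma_l-\delta_l$.*

*Proof* For $l\ge1$ put $M_l=4\lfloor(s_l-1)/8\rfloor$, so that $s_l/3\le M_l<s_l/2$. Lemma 3.4 provides $\hat E_l$, subspaces $Y_{l,1},\dots,Y_{l,M_l}$ and an operator $\Gamma_l$. Let $\hat E_0=E_0$, and work in $\mathbb R\mathbf e\oplus\bigoplus_l\hat E_l$.

For marked $l$ and $1\le j\le M_l$, set

$$Y_{l,M_l+j}=(E_l\ominus\mathbb Rf_l)\oplus\mathcal L_j(f_l,M_l).$$

In all remaining cases set $Y_{l,j}=E_l$. The intervals $(M_l,2M_l]$ with $l$ marked are disjoint. So for each $j$ the spaces $Y_{l,j}$ are mutually orthogonal. Let $\tilde P_j$ be the projection onto their closed sum, and let $\tilde Q_j=\tilde P_j\cdots\tilde P_1$.

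Each $\tilde Q_j$ fixes $E_0$ pointwise. For $l\ge1$ and $j\ge2M_l$, Lemma 2.4 shows that $\tilde Q_j$ acts on $E_l$ as $(I-\gamma_l\langle\cdot,f_l\rangle f_l)\Gamma_l$, with $\gamma_l\le20/M_l$ and with $\gamma_l=0$ for unmarked $l$. Since $\|\Gamma_l-I\|\le4\|K_l\|$, this operator equals

$$I+K_l-D_l-\gamma_l\langle\cdot,f_l\rangle f_l,\qquad\|D_l\|\le\frac{88\|K_l\|}{M_l}+2\|K_l\|^2\le\delta_l .$$

Let $G_k$ be the projection onto $V_k\oplus(\hat E_0\oplus\dots\oplus\hat E_k)^\perp$. Then $I=G_0\ge G_1\ge\cdots$. For $j\ge s_k$, the space $\hat E_0\oplus\dots\oplus\hat E_k$ reduces $\tilde P_j$, which acts there as the projection onto $E_0\oplus\dots\oplus E_k\supset V_k$. Hence $G_k$ commutes with $\tilde P_j$.

With $s_0=1$, we may therefore define orthogonal projections

$$P_j=G_k\tilde P_j\qquad(s_k\le j<s_{k+1}).$$

Let $X_j$ be the range of $P_j$. By induction, $Q_j=G_k\tilde Q_j$ for $s_k\le j<s_{k+1}$, which gives (a) and (b).

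For (c), take $j=5M_l/4$. Every $G_k$ fixes $\mathbf e$, so Lemma 2.4 gives $\langle Q_jf_l,\mathbf e\rangle=\kappa\langle\Gamma_lf_l,f_l\rangle\ge1-\gamma_l-\delta_l$. □

**Theorem 3.6** *Let $H$ be infinite-dimensional. Suppose that (R) holds and (S) fails.*

(i) *There are closed subspaces $X_i$ and a point $u$ such that $\{x_n\}$ in (1.3) does not converge strongly.*

(ii) *If (W) also fails, they can be chosen so that the orbit does not converge weakly.*

*Proof* It suffices to work in a separable space. Below, $C$ denotes constants depending only on $L$, and $\eta>0$ is sufficiently small in terms of $L$.

Step 1: We group the rounds into phases.

Phase $l\ge1$ will consist of the rounds $s_l\le m<s_{l+1}$, and $\tau_l$ will be its number of sweeps. A phase is either *opening* or *ordinary*. The first is opening, and no two opening phases are adjacent. For (i) there is only one opening phase and nothing is marked. For (ii) there are infinitely many opening phases, and exactly these are marked.

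For an opening phase, let $N_l=2$ if it is unmarked. If it is marked, let $N_l$ be the least even integer not below $\tau_l^{3/4}s_l^{-1/2}$. Define

$$\phi_l=\Big(\frac{N_l^2}{\tau_l}+\frac{N_l}{s_l}\Big)^{1/5},\qquad
\eta_l=\begin{cases}1/s_l+1/\tau_l,&\text{ordinary},\\ \phi_l,&\text{opening and unmarked},\\ \phi_l+\tau_l/(s_lN_l),&\text{marked}.\end{cases}$$

We claim that the phases can be chosen so that

$$\tau_l\le C\tau_{l-1}\ \ (l\ge2),\qquad\tau_l\ge2\tau_{l-1}\ \ (l\text{ ordinary}),\qquad\sum_l\eta_l\le\eta. \tag{3.5}$$

By (R), the shortest run of rounds that starts at round $s$ and has at least $T$ sweeps has at most $\max\{r_s,(1+L)T\}$ sweeps. Given $h\ge2$, start an opening phase at round $h$ by this rule, with $T=h$. Follow it by ordinary phases, each time taking $T=2\tau'$, where $\tau'$ is the number of sweeps in the preceding phase. Since $r_s\le Lr_{s-1}\le L\tau'$, the new phase has between $2\tau'$ and $2(1+L)\tau'$ sweeps.

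The $j$th of these ordinary phases has at least $2^jh$ sweeps and is preceded by at least $2^j$ sweeps. So the sum of their $\eta_l$ is at most

$$\frac1h+\sum_{j\ge1}\frac1{\max\{h,m(2^j)\}}. \tag{3.6}$$

This tends to $0$ as $h\to\infty$, by Lemma 2.3 and dominated convergence. An unmarked opening phase has $\phi_l^5\le6/h$. Thus one large $h$ gives (3.5) in case (i).

In case (ii), let $h\to\infty$ along a sequence with $r_h/h^2\to0$. The opening phase then has $\rho:=\tau_l/h^2\to0$. As $\tau_l\ge h$, we have $N_l\le3\tau_l^{3/4}h^{-1/2}$, and so

$$N_l^2/\tau_l\le9\rho^{1/2},\qquad N_l/h\le3\rho^{3/4},\qquad\tau_l/(hN_l)\le\rho^{1/4}.$$

Hence its $\eta_l$ tends to $0$ too. Choose $h_1<h_2<\cdots$ so that, for $h=h_k$, this $\eta_l$ and (3.6) add up to at most $2^{-k}\eta$. Require also that $h_{k+1}\ge3h_k$, and that at least one ordinary phase generated from $h_k$ ends before round $h_{k+1}$.

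Keep the phases generated from $h_k$ that end before round $h_{k+1}$. Add the remaining rounds below $h_{k+1}$ to the last of them. This increases its number of sweeps by a factor of at most $3+2L$ and does not increase its $\eta_l$. If it now has $\tau$ sweeps, then $h_{k+1}-h_k\le2\tau$, so $h_{k+1}\le3\tau$. Also $r_{h_{k+1}}\le L\tau$. The next opening phase therefore has at most $3(1+L)\tau$ sweeps. This proves (3.5).

Since $\eta$ is small, $s_l\ge24$ for all $l$, and $\phi_l<1$ and $N_l\le\tau_l$ for opening phases.

Step 2: We choose the data for Lemma 3.5.

Let $E_0=\mathbb Ru$ with $\|u\|=1$, and put $p_0=u$. Write $J_l=P_{V_l}K|_{V_l}$; this operator is skew. Along with $E_l,K_l,V_l$, we construct orthonormal vectors $p_l,b_l\in V_l$ such that

$$\sigma_l:=\langle Kp_l,b_l\rangle\ge\frac\pi{\sqrt2\,\tau_l}. \tag{3.7}$$

We also construct a curve of unit vectors $y_l(t)=\exp(tJ_l)y_l(0)$ in $V_l$ with $y_l(\tau_l)=p_l$.

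*Ordinary phase.* Put $\sigma_l=\pi/(\sqrt2\tau_l)$ and $c=\sigma_l/\sigma_{l-1}$. By (3.5) and (3.7), $c\le1/2$. Let $E_l$ be a plane with orthonormal basis $p_l,q_l$, and define

$$K_lp_l=\theta q_l,\qquad K_lq_l=-\theta p_l,\qquad\theta=\sigma_l/\sqrt{1-c^2},$$

$$b_l=-c\,b_{l-1}+\sqrt{1-c^2}\,q_l,\qquad V_l=\operatorname{span}\{p_{l-1},b_l,p_l\}.$$

These three vectors are orthonormal, and

$$J_lp_{l-1}=-\sigma_lb_l,\qquad J_lp_l=\sigma_lb_l,\qquad J_lb_l=\sigma_l(p_{l-1}-p_l).$$

So $J_l$ annihilates $p_{l-1}+p_l$ and rotates the orthogonal plane with angular speed $\sqrt2\sigma_l=\pi/\tau_l$. Taking $y_l(0)=p_{l-1}$ gives $y_l(\tau_l)=p_l$.

*Opening phase.* We drop the index $l$ from $N,\tau,\phi$. Let $E_l=\mathbb C^{2N-1}$, with coordinates indexed by $|\nu|<N$. Define a skew operator $B$ and unit vectors $g,f$ by

$$B=\operatorname{diag}(2\pi\mathrm i\nu/\tau),\qquad g^{(\nu)}=\frac{\sqrt{N-|\nu|}}N,\qquad f^{(\nu)}=(-1)^\nu g^{(\nu)} .$$

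If $l$ is marked, let $f_l=f$. We have $\exp(\tau B/2)g=f$ and $\exp(\tau B)g=g$. Moreover,

$$\|B\|\le\frac{2\pi N}\tau,\qquad\|Bg\|=\frac{2\pi}\tau\sqrt{\frac{N^2-1}6}\ge\frac{\pi N}{\sqrt2\,\tau}.$$

The function

$$\langle\exp(tB)g,f\rangle=\frac1{N^2}\Big|\sum_{k=0}^{N-1}(-1)^k\exp(2\pi\mathrm ikt/\tau)\Big|^2$$

is a translated Fejér kernel. Since $N$ is even and $N\le\tau$,

$$g\perp f,\qquad\sum_{t=0}^{\tau-1}|\langle\exp(tB)g,f\rangle|=\frac\tau N. \tag{3.8}$$

Set

$$p_l=\sqrt{1-\phi^2}\,p_{l-1}+\phi g,\qquad V_l=\mathbb Rp_l\oplus(E_l\ominus\mathbb Rg).$$

Let $U:E_l\to V_l$ and $Z:E_l\to E_l$ be the real-linear maps that fix $E_l\ominus\mathbb Rg$ pointwise, with $Ug=p_l$ and $Zg=g/\phi$. Then $U$ is an isometry onto $V_l$. Define $K_l=ZBZ$.

The vector $Ux$ is $Z^{-1}x$ plus a multiple of $p_{l-1}$, and $\langle Kp_{l-1},p_{l-1}\rangle=0$. Hence $\langle KUx,Ux'\rangle=\langle Bx,x'\rangle$ for all $x,x'\in E_l$, that is, $J_l=UBU^{-1}$. Take

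$$b_l=Bg/\|Bg\|,\qquad y_l(t)=U\exp(tB)g.$$

Then $\sigma_l=\|Bg\|$, so (3.7) holds. Also $y_l(0)=y_l(\tau)=p_l$, $y_l(\tau/2)=f$ and $\|y_l(0)-p_{l-1}\|\le2\phi$.

We have $\|K_l\|\le3/\tau_l$ in an ordinary phase and $\|K_l\|\le2\pi N_l/(\phi_l^2\tau_l)$ in an opening phase. In both cases $\|K_l\|\le C\eta_l\le1/8$. So Lemma 3.5 yields subspaces $X_j$. By the definition of $\eta_l$,

$$\tau_l\big(\delta_l+\|J_l\|^2\big)\le C\eta_l\ \text{ for all }l\ge1,\qquad\gamma_l\tau_l/N_l\le C\eta_l\ \text{ for opening }l. \tag{3.9}$$

Step 3: The iterates follow the curves $y_l$.

For a skew operator $J$ we have $\|\exp J-I-J\|\le\|J\|^2/2$. By Lemma 3.5(b), a sweep $Q_m$ in phase $l$ therefore satisfies

$$\|Q_my_l(t)-y_l(t+1)\|\le\|J_l\|^2+\|P_{V_l}Dy_l(t)\|.$$

The iterate equals $p_0$ until phase 1 begins, and every sweep is nonexpansive. So after $t$ sweeps of phase $l$, the iterate is within $\varepsilon_1+\dots+\varepsilon_l$ of $y_l(t)$, where

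$$\varepsilon_l=\|y_l(0)-p_{l-1}\|+\tau_l\|J_l\|^2+\sum_{t=0}^{\tau_l-1}\|P_{V_l}Dy_l(t)\|.$$

To estimate $\varepsilon_l$, define a seminorm by

$$\omega(x)^2=\sum_k\big(\delta_k\|P_{E_k}x\|^2+\gamma_k\langle x,f_k\rangle^2\big).$$

The Cauchy–Schwarz inequality gives $|\langle Dx,x'\rangle|\le\omega(x)\omega(x')$. Put $\alpha_l=\tau_l\,\omega(p_l)^2$ and $\beta_l=\omega(b_l)^2/\sigma_l$. Since $\omega(p_0)=0$, we set $\alpha_0=0$.

In an ordinary phase, $\omega(p_l)^2=\delta_l$ and $\omega(b_l)^2\le c^2\omega(b_{l-1})^2+\delta_l$. For unit vectors $y\in V_l$,

$$\|P_{V_l}Dy\|\le\omega(p_{l-1})^2+\omega(b_l)^2+\omega(p_l)^2 .$$

With (3.5) and (3.9), this gives

$$\alpha_l\le C\eta_l,\qquad\beta_l\le\tfrac12\beta_{l-1}+C\eta_l,\qquad\varepsilon_l\le C(\eta_l+\alpha_{l-1}+\beta_l). \tag{3.10}$$

In an opening phase, $g\perp f$ gives $\omega(p_l)^2\le\omega(p_{l-1})^2+\delta_l$. Also $\omega(b_l)^2\le\delta_l+\gamma_l$ and $\sigma_l\ge N_l/\tau_l$. Split $y_l(t)$ into a multiple of $p_{l-1}$ and its component in $E_l$. Since $D$ is block diagonal,

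$$\|P_{V_l}Dy_l(t)\|\le\omega(p_{l-1})^2+\delta_l+\gamma_l|\langle\exp(tB)g,f\rangle|.$$

With (3.5), (3.8) and (3.9), this gives

$$\alpha_l\le C(\alpha_{l-1}+\eta_l),\qquad\beta_l\le C\eta_l,\qquad\varepsilon_l\le C(\eta_l+\alpha_{l-1}). \tag{3.11}$$

Opening phases are not adjacent, so (3.10) and (3.11) yield $\sum\alpha_l\le C\eta$. They also yield $\sum\beta_l\le C\eta$. Hence $\sum\varepsilon_l\le C\eta\le1/10$.

Step 4: Divergence.

At the end of phase $l$, the iterate is within $1/10$ of $p_l$. The vectors $p_l$ of the infinitely many ordinary phases are orthonormal. Thus $\{x_n\}$ is not a Cauchy sequence, which proves (i).

In case (ii), let $l$ be marked. After $\lfloor\tau_l/2\rfloor$ sweeps of phase $l$, the iterate $x$ is within $1/10+\|J_l\|$ of $f_l$. By Lemma 3.5(c), the next sweep contains a point $Q_jx$ with

$$\langle Q_jx,\mathbf e\rangle\ge\tfrac9{10}-\|J_l\|-\gamma_l-\delta_l\ge\tfrac12 .$$

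At the end of every phase, the inner product of the iterate with $\mathbf e$ is at most $1/10$. So the orbit does not converge weakly. □

Theorems 3.3 and 3.6 together give the two criteria.

**Corollary 3.7** *Let $H$ be infinite-dimensional and assume (R). The orbit (1.3) converges strongly for all closed subspaces and all $u$ if and only if (S) holds. It converges weakly for all of them if and only if (S) or (W) holds.*

For $r_m=\lceil m^a\rceil$ with $a\ge0$, strong convergence can fail for every $a$, and weak convergence is guaranteed exactly when $a\ge2$. The case $a=0$ is the order $1;\,1,2;\,1,2,3;\dots$. For $r_m=\lceil\exp(m/\log^b(m+2))\rceil$ with $b\ge0$, strong convergence is guaranteed exactly when $b\le1$.

**Remark 3.8** Condition (R) cannot be deleted from Theorem 3.6. Suppose that $r_m/(m^3R_{m-1})\to\infty$ along a subsequence. We show that every orbit for subspaces then converges strongly.

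We may assume $u\perp\Omega$ and $\|u\|=1$. Let $y$ be the iterate at the start of round $m$, and put $x'=(Q_m^*)^{r_m}Q_m^{r_m}y$. By (3.2) for $Q_m^*$ and by (3.4), $\operatorname{dist}(x',X_i)\le m\sqrt{2/r_m}$ for $i\le m$. As $x'\perp\Omega$, it follows that $x'\rightharpoonup0$ along the subsequence.

The vector $u-y$ is a sum of at most $mR_{m-1}$ steps. Each is orthogonal to some $X_i$ with $i\le m$, and their squared norms sum to at most $1$. Hence

$$\|Q_m^{r_m}y\|^2=\langle y,x'\rangle\le\langle u,x'\rangle+\sqrt{2m^3R_{m-1}/r_m}\to0$$

along the subsequence. Norms do not increase along the orbit, so it tends to $0$. This applies when $r_m=m^5$ on a sufficiently sparse infinite set and $r_m=1$ elsewhere, although (S) and (W) both fail.

Beyond subspaces, no amount of repetition rescues the uncorrected iteration.

**Theorem 3.9** *Let $H$ be infinite-dimensional. For every schedule there are closed convex cones $X_i$ and a point $u$ such that the orbit (1.3) does not converge weakly.*

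*Proof* Bounded schedules are covered by Theorem 3.6(ii), so assume $\sup r_m=\infty$.

Step 1: Two quarter turns.

Let $a,f,a'$ be an orthonormal basis of a space $E$, let $O$ be the cone they generate, and let $\varepsilon>0$. For a large integer $d$ and $1\le j\le d$, put $\psi_j=j\pi/(2d)$ and define half-spaces of $E$ by

$$C_j=\{x:\langle x,f\cos\psi_j-a\sin\psi_j\rangle\ge0\},\qquad C_{d+j}=\{x:\langle x,a'\cos\psi_j-f\sin\psi_j\rangle\ge0\}.$$

Each contains $a'$, and its projection maps $O$ into $O$. The points $v_0=a$, $v_j=P_{C_j}v_{j-1}$ satisfy $v_j\in C_i$ for $1\le i\le j$. Moreover $v_d=\cos^d(\psi_1)f$ and $v_{2d}=\cos^{2d}(\psi_1)a'$. Take $d$ so large that these are within $\varepsilon/2$ of $f$ and $a'$.

We choose $\lambda_j\in(0,2^{-j}]$ and $0=n_0<n_1<\dots<n_{2d}$ inductively, so that the nonexpansive operator $\Phi_j=I-\sum_{i=1}^j\lambda_i(I-P_{C_i})$ satisfies

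$$\|\Phi_j^{n_i}a-v_i\|<\varepsilon/2\qquad(0\le i\le j).$$

For small $\lambda_j$, the inequalities with $i<j$ are inherited from $\Phi_{j-1}$. On the segment $[v_{j-1},v_j]$ we have $\Phi_jx=x+\lambda_j(v_j-x)$, so $\Phi_j^nv_{j-1}\to v_j$. Nonexpansiveness then provides $n_j$.

Let $\Phi=\Phi_{2d}$ and $N=n_{2d}$. The points $\Phi^na$ lie in $O$ and have norm at most $1$. One of them with $n<N$ is within $\varepsilon$ of $f$, and $\Phi^Na$ is within $\varepsilon$ of $a'$.

Write $\Phi=\sum_{i=0}^{2d}\lambda_iP_{C_i}$, where $C_0=E$ and $\lambda_0=1-\sum_{i\ge1}\lambda_i>0$. Following Pierra [25], give $\hat E=E^{2d+1}$ the inner product with weights $\lambda_i$, and identify $E$ with the diagonal. The cone $\mathcal C=\prod_iC_i$ contains $a'$, and $\Phi=P_EP_{\mathcal C}$ on $E$.

Step 2: The family of cones.

Let $H_0$ have orthonormal basis $\mathbf e,a_0,a_1,\dots,f_1,f_2,\dots$. Apply Step 1 to $(a_{k-1},f_k,a_k)$ with $\varepsilon_k=2^{-k}/30$. Denote the resulting objects by $E_k,O_k,\hat E_k,\mathcal C_k,\Phi^{(k)},N_k$. We work in $H_0\oplus\bigoplus_k(\hat E_k\ominus E_k)$.

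Choose multiples of $4$ with $M_k\ge20N_k/\varepsilon_k$. Then choose integers $m_k>m_{k-1}+M_k$, with $m_0=1$, such that $r_{m_k}\ge N_k$. Define

$$X_1=H_0,\qquad X_{m_k}=\mathcal C_k\oplus\hat E_k^\perp,\qquad X_{m_k-M_k-1+j}=\{f_k,\mathbf e\}^\perp\oplus\mathcal L_j(f_k,M_k)\quad(1\le j\le M_k).$$

Let every other $X_i$ be the whole space, and let $u=a_0$.

We have $O_k\subset X_i$ for $i<m_k-M_k$. So Lemma 2.4 gives

$$\|P_1Q_{m_k}x-\Phi^{(k)}x\|\le20/M_k\le\varepsilon_k/N_k\qquad(x\in O_k,\ \|x\|\le1).$$

The points $P_1x_n$ satisfy $P_1x_n=P_1Q_{m(n)}(P_1x_{n-1})$. During the first $N_k$ sweeps of round $m_k$, they therefore follow the $\Phi^{(k)}$-orbit of $a_{k-1}$, and the error grows by at most $\varepsilon_k$. Afterwards their distance to $a_k$ does not increase before round $m_{k+1}$, because $a_k\in X_i$ for all $i<m_{k+1}$.

By induction, for every $k$ these points come within $1/10$ of $f_k$ and later within $1/10$ of $a_k$. In the sweep following the visit to $f_k$, Lemma 2.4 gives a point whose inner product with $\mathbf e$ is at least $9/10-20/M_k>1/2$. Near $a_k$, this inner product is at most $1/10$. Hence the orbit does not converge weakly. □

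## 4 Application in the split common fixed point problem

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Let $\{U_i\}$ and $\{U_i'\}$ be sequences of nonexpansive operators on $H_1$ and $H_2$, respectively. Extending the finite problem of Censor and Segal [26], Zhang and He [13] asked for a point of

$$\mathcal S=\{x\in H_1:\ U_ix=x\text{ and }U_i'Ax=Ax\text{ for all }i\}.$$

Define

$$W_i=I-\|A\|^{-2}A^*(I-U_i')A,\qquad T_i=\tfrac12(U_i+W_i). \tag{4.1}$$

**Theorem 4.1** *Suppose that $\mathcal S\ne\emptyset$ and (S) holds. Then the orbit generated by (3.1) with the operators (4.1) converges strongly to $\tilde x=P_{\mathcal S}u$, the solution in $\mathcal S$ of*

$$\langle\tilde x-u,z-\tilde x\rangle\ge0,\qquad\forall z\in\mathcal S.$$

*Conversely, if (R) holds and (S) fails, there is a problem with $H_1=H_2=\ell^2$, $A=I$ and linear isometries $U_i=U_i'$ for which some orbit does not converge strongly. If (W) also fails, this orbit can be taken not to converge weakly.*

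*Proof* For $x,y\in H_1$, put $v=(I-U_i')Ax-(I-U_i')Ay$. Nonexpansiveness of $U_i'$ gives $2\langle v,Ax-Ay\rangle\ge\|v\|^2$. Hence

$$\|W_ix-W_iy\|^2\le\|x-y\|^2-\|A\|^{-2}\|v\|^2+\|A\|^{-4}\|A^*v\|^2\le\|x-y\|^2 .$$

So $T_i$ is nonexpansive, and it fixes every point of $\mathcal S$.

Now let $T_ix=x$ and take $y\in\mathcal S$. The points $U_ix$ and $W_ix$ lie in the ball of radius $\|x-y\|$ about $y$, and their midpoint is $x$. Hence both equal $x$. Thus $A^*v=0$, which forces $v=0$, that is, $U_i'Ax=Ax$. Therefore $\bigcap_i\operatorname{Fix}(T_i)=\mathcal S$, and Theorem 3.1 applies.

For the converse, take $U_i=U_i'=2P_i-I$ with the subspaces of Theorem 3.6. Then $T_i=2P_i-I$, and (3.1) reduces to (1.3). □
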